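# Booking time slots under dynamic speed-scaling for minimizing weighted completion time and energy consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a speed-scaling machine, the best speed for a job depends on the users who wait behind it. We ask how much is lost if each user must receive a final time slot and a final bill before the next user reveals her delay penalty. We consider one machine with power $s^\alpha$, $2\le\alpha\le3$, and $n$ jobs with public workloads, all available at time 0. The objective is weighted completion time plus energy.

For every workload vector and every fixed booking order, we determine the best achievable ratio to the optimum within a factor of 60. It is of order $\Lambda^{1-1/\alpha}$, for an explicit parameter $1\le\Lambda\le n$. Booking the largest jobs first minimizes $\Lambda$ and gives the worst-case ratio $\Theta((\log n)^{1-1/\alpha})$. Under a uniformly random booking order the expected ratio is constant. In the worst case, $\Theta(\log\log n)$ random bits in the order are necessary and sufficient for a constant ratio. All upper bounds are attained by truthful mechanisms in which each user pays exactly the energy of her own job.

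**Keywords:** scheduling, speed-scaling, advance reservation, mechanism design, random order.

## 1 Introduction

Energy is a major cost of shared computing systems, and adjusting the processor speed is one of the main ways to control it. In the model of Yao, Demers and Shenker [12], running at speed $s$ takes power $s^\alpha$. A slower machine thus saves energy but keeps its users waiting.

Dürr, Jeż and Vásquez [3] study the sum of energy and weighted completion time on one such machine. They reduce it to a unit speed problem with a concave penalty function. A similar reduction and an approximation scheme are due to Megow and Verschae [11]. For users with private delay penalties, [3] gives a truthful mechanism that collects between $1$ and $\alpha+1$ times the energy cost. It executes the jobs in an order chosen independently of the announcements, for instance at random. A related game, in which users announce deadlines, is studied in [4].

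Fixing the execution order can cost a factor $\Omega(n)$ against the best order. It does not even tell a user when she will be served, because the speeds depend on the announcements of the users behind her.

In this paper, we use the independently chosen order as a *booking* order instead. The users are called one at a time. Each reserves a slot somewhere on the time axis and pays for it on the spot. How efficient can such a system be, and how does the answer depend on the order?

Specifically, for a fixed order the best ratio to the optimum lies between $\frac25\Lambda^{1-1/\alpha}$ and $24\Lambda^{1-1/\alpha}$, where $\Lambda$ is defined by the sequence of workloads (Theorems 1 and 2). The lower bound also holds for randomized mechanisms, truthful or not. A uniformly random order gives a constant ratio in expectation (Theorem 3), and $\Theta(\log\log n)$ random bits are necessary and sufficient for this in the worst case (Theorem 4). Compared with [3], the random order mechanism reduces the overcharging factor from $\alpha+1$ to $1$ and the ratio to the optimum from $\Omega(n)$ to $O(1)$, while answering every user immediately.

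The closest work on immediate reservations concerns machines of fixed speed. Fiat and Woeginger [6] show, for total completion time and sufficiently regular $f$, that the ratio $O(f(n))$ is achievable exactly when $\sum 1/(nf(n))$ converges. Eden, Feldman, Fiat and Taub [5] let selfish users choose from menus of slots, an idea we adopt. Their model allows release dates, several machines and private job sizes. Their ratios for weighted jobs necessarily grow with the logarithm of the largest weight, whereas ours do not depend on the range of the penalties. We know of no earlier study of this question under speed-scaling. Theorem 4 parallels the $\Theta(\log\log n)$ entropy threshold of Kesselheim, Kleinberg and Niazadeh [9] for the secretary problem.

## 2 The Model

There is a set $N$ of $n$ players. Player $j$ owns a job with a public workload $w_j>0$ and a private delay penalty $p_j>0$. We write $w(S)=\sum_{j\in S}w_j$. Throughout, $2\le\alpha\le3$ and $\beta:=1-1/\alpha$, and the constants in $O(\cdot)$ are absolute.

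A schedule gives the jobs pairwise disjoint *slots* $(C_j-\ell_j,C_j]\subset(0,\infty)$. Job $j$ runs in its slot at speed $w_j/\ell_j$, and idle time consumes no energy. The *social cost* is $E+F$, where
$$E=\sum_j w_j^\alpha\ell_j^{1-\alpha},\qquad F=\sum_j p_jC_j .$$
Its minimum over all schedules, in any execution order, is $\mathrm{OPT}$.

A *booking mechanism* knows the workloads and calls the players in a *booking order*. This order is fixed or drawn at random before any announcement. When called, a player announces a penalty and at once receives a slot and a charge, neither of which can be changed later. All bookings take place before time 0.

### 2.1 Desirable properties

We look for booking mechanisms that are

- *truthful*: for all random choices and all announcements of the others, announcing $p_j$ minimizes the sum of $p_jC_j$ and the charge of player $j$. Unlike in [3], it need not be the only minimizer.
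- *budget-balanced*: the charges always add up to exactly $E$.
- *$\rho$-efficient*: for every penalty vector fixed in advance, the expected social cost under true announcements is at most $\rho\cdot\mathrm{OPT}$.

## 3 Optimizing social cost

In this section we ignore incentives and bound the loss caused by booking alone. We use the reduction of [3, proof of Theorem 1]. If jobs are executed in the order $1,\dots,n$, the minimum social cost is
$$c_\alpha\sum_{j=1}^n w_j\Big(\sum_{i\ge j}p_i\Big)^{\beta},\qquad c_\alpha:=\alpha(\alpha-1)^{-\beta}. \tag{1}$$

Formula (1) also explains the factor $\Omega(n)$ mentioned in the introduction. Suppose that the execution order is independent of the penalties, and take unit workloads. Give penalty 1 to the job of largest expected rank, and let the other penalties tend to 0. The ratio to $\mathrm{OPT}$ tends to that expected rank, which is at least $(n+1)/2$.

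For the booking order $1,\dots,n$, define
$$\Lambda:=\max_{S\subseteq N}\ \sum_{j\in S}\frac{w_j}{w(S\cap\{1,\dots,j\})}.$$
Clearly $1\le\Lambda\le n$. Let $H_n=\sum_{r=1}^n1/r$.

**Lemma 1.** *Among all booking orders, $\Lambda$ is minimized by non-increasing workloads. In that order $\Lambda\le H_n$, with equality for equal workloads.*

*Proof.* Fix $S$. Consider two consecutive jobs of $S$ with workloads $a$ and $b$, preceded in $S$ by a total workload $x$. Together they contribute
$$\frac a{x+a}+\frac b{x+a+b}=\frac{a+b}{x+a+b}+\frac{ab}{(x+a)(x+a+b)},$$
which is smallest when the larger job comes first. Exchanging them affects no other term. So the non-increasing order minimizes the sum for all $S$ simultaneously. In that order the $r$-th job of $S$ contributes at most $1/r$, and exactly $1/r$ if all workloads are equal. ∎

**Theorem 1.** *Fix the workloads and the booking order. Every $\rho$-efficient booking mechanism, even if randomized and not truthful, has*
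$$\rho\ \ge\ \frac{\Lambda^\beta}{(1+\beta)\,\alpha^{1/\alpha}}\ \ge\ \frac25\,\Lambda^{\beta}.$$

*Proof.* Let $S$ attain $\Lambda$, and rename its jobs $1,\dots,m$ in booking order. Put $W_0=0$, $W_j=w_1+\dots+w_j$ and $z_j=w_j/W_j$, so that $\sum_jz_j=\Lambda$.

For $1\le r\le m$, let $\mathcal I_r$ be the instance in which each job $j\le r$ of $S$ has penalty $z_jW_j^\alpha$, and every other job of $N$ has penalty $\varepsilon$. For the same random choices, a job $j\le r$ receives the same slot in $\mathcal I_r$ as in $\mathcal I_m$. Denote the length and the end of this slot by $\ell_j$ and $C_j$.

Fix $T>0$. One schedule for $\mathcal I_r$ runs the jobs $1,\dots,r$ at speed $W_r/T$, and then the others at speed $\varepsilon^{1/\alpha}$. The cost of the others vanishes as $\varepsilon\to0$. Hence
$$\sum_{j\le r}W_j^\alpha\,\mathbb E\big[z_jC_j+z_j^\alpha\ell_j^{1-\alpha}\big]\le\rho\Big(T^{1-\alpha}W_r^\alpha+T\sum_{j\le r}z_jW_j^\alpha\Big)+o(1).$$
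We multiply by $\mu_r=W_r^{-\alpha}-W_{r+1}^{-\alpha}>0$, where $W_{m+1}^{-\alpha}:=0$, and sum over $r$. We have $\sum_{r\ge j}\mu_r=W_j^{-\alpha}$ and
$$\sum_r\mu_rW_r^\alpha=\sum_j\frac{W_j^\alpha-W_{j-1}^\alpha}{W_j^\alpha}=\sum_j\big(1-(1-z_j)^\alpha\big)\le\alpha\Lambda .$$
Therefore
$$\mathbb E\sum_{j=1}^m\big(z_jC_j+z_j^\alpha\ell_j^{1-\alpha}\big)\le\rho\Lambda\,(\alpha T^{1-\alpha}+T)+o(1). \tag{2}$$

The slots are disjoint. So the sum on the left is the social cost of a schedule for a new instance, in which job $j$ has workload $z_j$ and penalty $z_j$. For this instance, in any execution order, the sum in (1) is an upper Riemann sum of $\int_0^\Lambda u^\beta du$. Thus the left side of (2) is at least $c_\alpha\Lambda^{1+\beta}/(1+\beta)$.

The minimum of $\alpha T^{1-\alpha}+T$ is $c_\alpha\alpha^{1/\alpha}$, by (1) for a single job. Choosing this $T$ and letting $\varepsilon\to0$ gives the first inequality. The second follows from $1+\beta\le5/3$ and $\alpha^{1/\alpha}<3/2$. ∎

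## 4 Mechanism design problem

As is common for completion time objectives [8], we cut time geometrically. For $k\in\mathbb Z$, *window* $k$ is the interval $(2^k,2^{k+1}]$.

A *menu mechanism* makes player $j$ one offer in every window $k$. The offered slot starts where the booked part of the window ends. Its speed $s_{jk}$ does not depend on her announcement, and its price is the energy $w_js_{jk}^{\alpha-1}$. She receives the best offer for her announced penalty, with ties going to the earliest window.

In our mechanisms $s_{jk}\ge w_j/2^k$. Her cost therefore tends to infinity as $k\to\pm\infty$, and a best offer exists. For each mechanism we will check that the offers fit in their windows.

### 4.1 Truthfulness and budget balance

Fix an optimal schedule, with completion times $C_j^*$ and cost $E^*+F^*$. For a parameter $\theta>0$, let $k(j)$ be the window containing $\theta C^*_j$. Let $O_k$ be the total workload of the jobs with $k(j)=k$.

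**Lemma 2.** *A menu mechanism is truthful and budget-balanced. Under true announcements,*
$$E+F\le2\theta F^*+\sum_jw_j\,s_{j,k(j)}^{\alpha-1}. \tag{3}$$
*Moreover,*
$$\sum_kO_k^\alpha\,2^{-k(\alpha-1)}\le(2/\theta)^{\alpha-1}E^*. \tag{4}$$

*Proof.* A player cannot influence her menu, and the truth gives her its best entry. Each player pays her own energy, so the budget is balanced and the players' costs add up to $E+F$. The offer to $j$ in window $k(j)$ ends by time $2^{k(j)+1}\le2\theta C_j^*$, which gives (3).

The optimal schedule completes the jobs with $k(j)=k$ by time $2^{k+1}/\theta$. By convexity they consume energy at least $O_k^\alpha(2^{k+1}/\theta)^{1-\alpha}$. Summing over $k$ gives (4). ∎

### 4.2 Efficiency under a fixed order

If window $k$ already holds a workload $L$, we offer player $j$ the speed
$$s_{jk}=\Lambda\,(L+w_j)/2^k .$$
Her slot would take the fraction $w_j/(\Lambda(L+w_j))$ of the window. By the definition of $\Lambda$, this fraction and those already booked add up to at most 1. So the offer fits.

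**Theorem 2.** *For all workloads and every fixed booking order, this deterministic mechanism is truthful, budget-balanced and $24\Lambda^\beta$-efficient.*

*Proof.* We argue as for greedy load balancing [1]. Let $L_k$ be the final workload of window $k$, and put $\gamma_k=(\Lambda/2^k)^{\alpha-1}$. The energy spent in window $k$ is at least $\gamma_k\int_0^{L_k}x^{\alpha-1}dx$. So $E\ge\sum_k\gamma_kL_k^\alpha/\alpha$. By (3),
$$E+F\le2\theta F^*+\sum_k\gamma_k\,O_k(L_k+O_k)^{\alpha-1}.$$
For all $L,O\ge0$ we have
$$O(L+O)^{\alpha-1}\le\frac{L^\alpha}{2\alpha}+10^{\alpha-1}O^\alpha .$$
Indeed, if $L\ge3\alpha O$, the left side is at most $e^{1/3}L^\alpha/(3\alpha)\le L^\alpha/(2\alpha)$. Otherwise $L+O\le10\,O$. Together with (4), this yields
$$E+F\le\frac E2+2\theta F^*+\Big(\frac{40\Lambda}{2\theta}\Big)^{\alpha-1}E^* .$$
For $2\theta=(40\Lambda)^\beta$, the coefficients of $F^*$ and $E^*$ both equal $(40\Lambda)^\beta$. Hence $E+F\le2(40\Lambda)^\beta\,\mathrm{OPT}$, and $2\cdot40^{2/3}<23.4$. ∎

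The bound 24 remains valid if the mechanism uses any value in $[\Lambda,1.02\Lambda]$. Such a value can be computed by dynamic programming. Round each term in the definition of $\Lambda$ up to a multiple of $1/(50n)$. Then scan the jobs, keeping one subset of least workload for each rounded sum reached. This suffices because a smaller workload can only increase the later terms.

**Corollary 1.** *If the operator may choose a fixed booking order after seeing the workloads, the best worst-case efficiency is $\Theta((\log n)^\beta)$. If the order is imposed adversarially, it is $\Theta(n^\beta)$.*

*Proof.* Combine Lemma 1 with Theorems 1 and 2. For the second claim, $w_j=2^j$ gives $\Lambda\ge n/2$. ∎

For comparison, at unit speed no fixed order beats $(n+1)/2$, even for unit jobs. Consider the penalties $K,K^2,\dots,K^j$ followed by negligible ones. As $K\to\infty$, they force $\mathbb E\,C_j\le\rho+o(1)$ for each $j$, while the average completion time is at least $(n+1)/2$.

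### 4.3 Efficiency under a random order

Under a fixed order, every window must save room for a long run of ever more urgent jobs. Under a random order, the earlier players form a sample of the demand. We use this sample to raise the speeds, and hence the prices, of the windows that are in demand.

Define
$$h_{jk}:=2^k\,(2^kp_j/w_j)^{1/(\alpha-1)} .$$
At speed $h_{jk}/2^k$, the energy of job $j$ equals the cost of delaying it by $2^k$. We measure the demand of a set $S$ for window $k$ by a weighted version of Hirsch's citation index,
$$Y_k(S):=\max\big\{y\ge0:\ w(\{j\in S:h_{jk}\ge y\})\ge y\big\}.$$
The maximum exists, is non-decreasing in $S$, and is positive for $S\ne\emptyset$.

**Lemma 3.** *For all $k$, $S$ and $j\notin S$:*

1. $Y_k(S\cup\{j\})\le Y_k(S)+w_j$.
2. *The jobs $i\in S$ with $h_{ik}>Y_k(S)$ have total workload at most $Y_k(S)$.*
3. *The numbers $a_k:=2^{-k\beta}Y_k(N)$ satisfy $\sum_ka_k^\alpha=O(\mathrm{OPT})$.*

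*Proof.* Let $y=Y_k(S\cup\{j\})$. If $y>w_j$, then $y-w_j$ is feasible in the definition of $Y_k(S)$, which proves part 1. If part 2 failed, a value slightly above $Y_k(S)$ would be feasible.

For part 3, take $\theta=2$, so that $O_k$ is the workload of the jobs with $2^{k-1}<C_j^*\le2^k$. Put $o_k=2^{-k\beta}O_k$. Then (4) reads $\|o\|_\alpha^\alpha\le E^*$.

Let $y=Y_k(N)$. The jobs with $h_{jk}\ge y$ have total workload at least $y$, and each satisfies $p_j\ge w_jy^{\alpha-1}2^{-k\alpha}$. If those among them with $C_j^*\le2^k$ have workload at least $y/2$, then $a_k\le2\sum_{r\ge0}2^{-r\beta}o_{k-r}$. Otherwise the remaining ones have workload at least $y/2$, and then $a_k^\alpha\le2\cdot2^k\sum_{j:C_j^*>2^k}p_j$.

We sum over $k$, using Minkowski's inequality in the first case and $\sum_{k:2^k<C}2^k<2C$ in the second. This gives
$$\sum_ka_k^\alpha\le\Big(\frac2{1-2^{-\beta}}\Big)^\alpha E^*+4F^* .\qquad∎$$

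We now define the mechanism. Together with the order, the operator draws a number $\phi_j\in(0,1]$ for each player, as specified later. Each window has a counter $Z_k$, initially 0. Let $S_j$ be the set of players called before $j$. When $j$ is called, the operator computes $Y_k(S_j)$ from their announcements and sets
$$u_{jk}=Y_k(S_j)+w_j,\qquad \sigma_{jk}=\frac{10\,(2+Z_k)^2\,u_{jk}}{\phi_j\,2^k},\qquad s_{jk}=\max_{r\ge0}\,2^{r/4}\sigma_{j,k+r}.$$
The maximum, taken over integers $r$, exists because $u_{jk}\le w(N)$ and $Z_k\le n$. If $j$ takes window $k$, then $Z_k$ increases by $\phi_jw_j/u_{jk}\le1$.

From now on the announcements are true. Call $j$ *eligible* for window $k$ if $h_{jk}\ge2u_{jk}$, and put
$$U_k:=\sum_{j\text{ eligible for }k}\frac{\phi_jw_j}{u_{jk}} .$$
This quantity does not depend on which offers are taken.

**Lemma 4.** *All offers fit in their windows, whatever the announcements. Under true announcements, $Z_k\le U_k$ at all times.*

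*Proof.* Let $z=\phi_jw_j/u_{jk}$. The offered length is
$$\frac{w_j}{s_{jk}}\le\frac{2^kz}{(2+Z_k)^2}\le2^k\Big(\frac1{1+Z_k}-\frac1{1+Z_k+z}\Big).$$
These bounds telescope over the bookings of the window, so the offer fits.

It remains to show that a player who takes window $k$ is eligible for it. By construction $s_{jk}\ge2^{1/4}s_{j,k+1}$. Moving to window $k+1$ would therefore save her at least $(1-2^{-1/4})w_js_{jk}^{\alpha-1}$, and would delay her by at most $3\cdot2^k$. Since she does not move, $s_{jk}^{\alpha-1}\le19\cdot2^kp_j/w_j$, and so $2^ks_{jk}\le19h_{jk}$. On the other hand, $2^ks_{jk}\ge2^k\sigma_{jk}\ge40u_{jk}$. Hence $h_{jk}\ge2u_{jk}$. ∎

**Lemma 5.** *Suppose that $\mathbb E\,\phi_j^{-4}\le M$ for all $j$ and $\mathbb E\,(2+U_k)^8\le M$ for all $k$. Then the expected social cost is $O(M)\cdot\mathrm{OPT}$.*

*Proof.* Since $\alpha-1\le2$, the Cauchy–Schwarz inequality gives $\mathbb E\big[((2+U_k)^2/\phi_j)^{\alpha-1}\big]\le M$ for all $j$ and $k$. Take $\theta=2$ and $o_k$ as above. For a job with $k(j)=k$,
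$$u_{j,k+r}\le Y_{k+r}(N)+O_k\le2^{(k+r)\beta}(a_{k+r}+o_k).$$
We bound the maximum in $s_{jk}^{\alpha-1}$ by a sum and apply Lemma 4. As $(1-\beta)(\alpha-1)=\beta$, we get
$$\mathbb E\,s_{jk}^{\alpha-1}\le100M\sum_{r\ge0}2^{r(\alpha-1)/4}\,2^{-(k+r)\beta}\,(a_{k+r}+o_k)^{\alpha-1}.$$
Now $(\alpha-1)/4-\beta\le-1/12$. So (3) and Hölder's inequality give
$$
\begin{aligned}
\mathbb E[E+F]&\le4F^*+100M\sum_{r\ge0}2^{-r/12}\sum_ko_k(a_{k+r}+o_k)^{\alpha-1}\\
&\le4F^*+O(M)\,\|o\|_\alpha\big(\|a\|_\alpha+\|o\|_\alpha\big)^{\alpha-1}.
\end{aligned}
$$
Both norms are $O(\mathrm{OPT}^{1/\alpha})$, by (4) and Lemma 3. ∎

**Theorem 3.** *Let the booking order be uniformly random, and give the player in position $m$ the value $\phi=(m/n)^{1/8}$. Then the mechanism is truthful, budget-balanced and $O(1)$-efficient. It uses $n$, but not the workloads of the players still to be called.*

*Proof.* We check the hypotheses of Lemma 5. First, $\mathbb E\,\phi_j^{-4}=\frac1n\sum_m\sqrt{n/m}\le2$.

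Fix $k$, and let $\xi_m\in[0,1]$ be the contribution of position $m$ to $U_k$. We expose the order backwards, as in [10]. Condition on the players in positions $m+1,\dots,n$. This determines $\xi_{m+1},\dots,\xi_n$ and the set $S$ of the first $m$ players. The player $j$ in position $m$ is then uniform in $S$.

By part 1 of Lemma 3, $u_{jk}\ge Y_k(S)>0$. So $j$ can be eligible only if $h_{jk}>Y_k(S)$, and then $\xi_m\le(m/n)^{1/8}w_j/Y_k(S)$. By part 2, the conditional expectation of $\xi_m$ is at most $\eta_m:=(m/n)^{1/8}/m$.

Since $e^x\le1+2x$ on $[0,1]$, the conditional expectation of $e^{\xi_m}$ is at most $e^{2\eta_m}$. Applying this for $m=1,\dots,n$ in turn gives $\mathbb E\,e^{U_k}\le\exp(2\sum_m\eta_m)\le e^{16}$. Hence $\mathbb E\,(2+U_k)^8=O(1)$. ∎

### 4.4 Efficiency with few random bits

**Theorem 4.** *For all workloads there is a truthful, budget-balanced and $O(1)$-efficient booking mechanism that uses $O(\log\log n)$ random bits. Conversely, for equal workloads, a $\rho$-efficient booking mechanism whose order is determined by $b$ random bits has $b\ge\beta\log_2H_n-\log_2(5\rho/2)$.*

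*Proof.* We begin with the lower bound. Some order has probability at least $2^{-b}$. Conditioned on it, the mechanism has a fixed order and is $2^b\rho$-efficient. Theorem 1 and Lemma 1 give $2^b\rho\ge\frac25H_n^\beta$.

*The order.* For the upper bound, let $n\ge2$ and put
$$R=2\lceil\log_2n\rceil+1,\qquad d=\lceil8\log_2R\rceil,\qquad\delta=4^{-d-2}R^{-8}.$$
We draw a standard hash function $g:\{1,\dots,n\}\to\{0,1\}^d$, following [2, 7]. Choose a prime $q$ uniformly among the first $2^{c}$ primes, where $c=\lceil\log_2(\delta^{-1}\log_2n)\rceil$. Encode the residues modulo $q$ in a field $\mathrm{GF}(2^{d'})$ with $d\le d'=O(c+d)$. Let $g(j)$ be the first $d$ bits of $x\cdot(j\bmod q)+x'$, for independent uniform field elements $x,x'$. This takes $O(\log\log n)$ bits.

Each $g(j)$ is uniform. Two distinct indices have the same residue with probability at most $\delta$, since their difference has at most $\log_2n$ prime factors. Given any $q$ for which their residues differ, their hash values are independent and uniform.

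The *level* of $j$ is the number of leading zeros of $g(j)$. For $0\le i\le d$, it is at least $i$ with probability $2^{-i}$. We call the players by decreasing level, and within a level by non-increasing workload. A player of level $i$ gets $\phi_j=2^{-i/8}$, so $\mathbb E\,\phi_j^{-4}\le\sum_i2^{-i/2}<4$.

Fix a window and drop the index $k$. Then $U=\sum_{i=0}^d2^{-i/8}X_i$, where $X_i$ is the sum of $w_j/u_j$ over the eligible players of level $i$. By Lemma 5, it suffices to show that $\mathbb E\,U^8=O(1)$.

*A sure bound on $X_i$.* Suppose that level $i$ has an eligible player. Let $f$ be the first one, and put $\Gamma=\max\{Y(S_f),w_f\}$. Every later player $j$ has $Y(S_j)\ge\Gamma$, because $S_f\cup\{f\}\subseteq S_j$ and $h_f\ge w_f$. Also $u_f\ge\Gamma$. So the eligible players of level $i$ split into the groups
$$G_t=\{j:\ 2^t\Gamma\le u_j<2^{t+1}\Gamma\},\qquad t=0,1,\dots$$

Let $j$ be the last member of a non-empty group $G_t$. Every other member $j'$ lies in $S_j$ and has $h_{j'}\ge2^{t+1}\Gamma>Y(S_j)$. Part 2 of Lemma 3 gives $w(G_t)\le u_j<2^{t+1}\Gamma$. Hence each group contributes at most 2 to $X_i$.

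Moreover, each member of $G_t$ has workload at most $w_f\le\Gamma$, and so contributes at most $2^{-t}$. The groups with $t\ge\log_2n$ therefore contribute at most 1 in total. Thus $X_i\le R$.

*A tail bound on $X_i$.* We claim that for $i<d$ and every integer $t$,
$$\Pr[X_i>2t+2]\le4^{i+2}(2^{-t}+\delta). \tag{5}$$
We may assume $t\ge i+2$, as otherwise the right side exceeds 1. Put
$$Q(y)=\{j\in N:\ h_j\ge y,\ w_j\le2^{-t}y\},$$
and call $y>0$ *dense* if $w(Q(y))\ge y$. This notion does not depend on the order.

Suppose that $X_i>2t+2$. Then some player $j$ lies in a group of index greater than $t$, and $y:=Y(S_j)\ge u_j-\Gamma\ge2^t\Gamma$. The jobs of $S_j$ with $h\ge y$ have total workload at least $y$. Each of them has workload at most $\Gamma\le2^{-t}y$. For those in $S_f$, this follows from part 2 of Lemma 3, since $y>Y(S_f)$. The others have level $i$ and are not called before $f$, so their workloads are at most $w_f$. Hence $y$ is dense.

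If no value is dense, the event in (5) is therefore empty. Otherwise there is a largest dense value $y^*$, because $w(Q(\cdot))$ is bounded and upper semicontinuous. Let $Q=Q(y^*)$, and let $V$ be the fraction of $w(Q)$ held by players of level greater than $i$. These players all belong to $S_f$ and have $h\ge y^*$. In the event above, $Y(S_f)\le\Gamma\le2^{-t}y^*$. So part 2 of Lemma 3 gives $V\le2^{-t}y^*/w(Q)\le2^{-t}\le2^{-i-2}$.

The set $Q$ is not random, and no job holds more than a fraction $2^{-t}$ of its workload. Hence $\mathbb E\,V=2^{-i-1}$ and $\operatorname{Var}V\le2^{-t}+\delta$. Chebyshev's inequality now gives (5).

*The moments.* For $i<d$ and $x\ge0$, inequality (5) with $t=\lfloor x/2\rfloor-1$ yields
$$\Pr[X_i>x]\le\min\{1,\,4^{i+3}2^{-x/2}\}+4^{i+2}\delta .$$
We integrate against $8x^7dx$ over $[0,R]$ and obtain
$$\mathbb E\,X_i^8\le O\big((i+1)^8\big)+4^{i+2}\delta R^8=O\big((i+1)^8\big).$$
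The top level satisfies $2^{-d/8}X_d\le2^{-d/8}R\le1$. By Minkowski's inequality,
$$(\mathbb E\,U^8)^{1/8}\le1+\sum_{i<d}2^{-i/8}\,O(i+1)=O(1).\qquad∎$$

## 5 Final remark

Under a fixed order, the loss is due to the finality of the slots. By Theorems 1 and 2, adding truthfulness, exact budget balance and determinism costs at most a further factor of 60. Splitting slots does not help either. The proof of Theorem 1 applies when a job reserves several intervals of total length $\ell_j$, since executing the jobs without interruption in order of completion delays none of them.

We have not optimized the constants, and those of Theorems 3 and 4 are large. We leave open the exact leading constant in Corollary 1, and the best efficiency achievable with a given number of random bits below the threshold of Theorem 4.

## References

[1] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *Proc. FOCS*, 1995.

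[2] J. L. Carter and M. N. Wegman. Universal classes of hash functions. *J. Comput. Syst. Sci.*, 18, 1979.

[3] C. Dürr, Ł. Jeż, and O. C. Vásquez. Scheduling under dynamic speed-scaling for minimizing weighted completion time and energy consumption. arXiv:1805.11297.

[4] C. Dürr, Ł. Jeż, and O. C. Vásquez. Mechanism design for aggregating energy consumption and quality of service in speed scaling scheduling. arXiv:1504.03586.

[5] A. Eden, M. Feldman, A. Fiat, and T. Taub. Prompt scheduling for selfish agents. arXiv:1804.03244.

[6] A. Fiat and G. J. Woeginger. On-line scheduling on a single machine: minimizing the total completion time. *Acta Informatica*, 36, 1999.

[7] M. L. Fredman, J. Komlós, and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *J. ACM*, 31, 1984.

[8] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Math. Oper. Res.*, 22, 1997.

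[9] T. Kesselheim, R. Kleinberg, and R. Niazadeh. Secretary problems with non-uniform arrival order. In *Proc. STOC*, 2015.

[10] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *Proc. ESA*, 2013.

[11] N. Megow and J. Verschae. Dual techniques for scheduling on a machine with varying speed. arXiv:1211.6216.

[12] F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *Proc. FOCS*, 1995.
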